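\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hfin}{\mathcal{H}_{\mathrm{fin}}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\evc}{eVCdim}

\title[Short Proofs for RER Classes]{Short Proofs for Recursively Enumerably Representable Classes: Nonuniform Learning and the Effective VC-Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider computable probably approximately correct (CPAC) learning of recursively enumerably representable (RER) classes. Kattermann and Krapp proved that all such classes are properly nonuniformly CPAC learnable, by developing an effective form of structural risk minimization. We give a short, self-contained proof with a smaller sample size bound. On $m$ examples, the learner returns the best of the first $\lfloor m^{1/4}\rfloor$ listed hypotheses, and its analysis needs only Chebyshev's inequality. We also give a short proof of their theorem that all pairs $1\leq k\leq\ell\leq\infty$ occur as the classical and the effective VC-dimension of an RER class.
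\end{abstract}
\maketitle

\section{Introduction}
In \textit{probably approximately correct} (PAC) learning, a learner receives random labeled examples and has to predict nearly as well as the best member of a given hypothesis class. By \cite{blumer}, this is possible exactly for classes of finite \textit{Vapnik--Chervonenkis dimension} (VC-dimension). In \textit{computable} PAC (CPAC) learning, proposed in \cite{agar}, the learner must moreover be an algorithm. Finite VC-dimension is then no longer enough \cite{sterk}, and its role passes to the \textit{effective} VC-dimension of \cite{rose}.

Kattermann and Krapp \cite{kk} examined this framework for \textit{recursively enumerably representable} (RER) classes, which are given by an effective list of programs. The theorem they designate as their main result, \cite[Theorem 23]{kk}, provides every RER class with a computable proper learner in the \textit{nonuniform} model of \cite{benedek}. In this model, the number of examples may depend on the hypothesis with which the learner is compared. Their proof, the only earlier one known to us, uses structural risk minimization. It penalizes each hypothesis according to its position in the list, minimizes the penalized loss over the whole class, and then shows that this infinite minimization can be carried out in finite time.

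We show that the penalty, and everything needed to handle it, can be dropped. It is enough to cut off the list at a point that depends only on the number of examples. Optimizing over a subclass that grows with the sample is a classical idea, namely Grenander's \textit{method of sieves} \cite{grenander,geman}; see \cite[Chapter 18]{dgl} for its use in classification. The union bound over finitely many candidates is equally standard \cite[Chapters 2 and 4]{sbd}. Searches through a list of hypotheses appear in \cite{lmr,solo}, where the labels are realizable and the learner may request further examples. In CPAC learning, \cite[Section 6]{rose} learns one particular class by minimizing over a finite, sample-dependent part of it. Our contribution is the observation that a sieve proves the theorem of \cite{kk} in full, and that it can be governed by a single integer.

\subsection{Organization and contributions of this paper.}
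Section~\ref{sec prelims} fixes the terminology. Section~\ref{sec nu} proves the main theorem, Theorem~\ref{thm main}. Table~\ref{table comp} compares the two arguments.

Section~\ref{sec evc} is independent of Section~\ref{sec nu}. It treats the other result of \cite{kk} whose proof takes up an appendix there, which says that the classical and the effective VC-dimension can be prescribed simultaneously (Theorem~\ref{thm evc}). We keep the diagonalization on disjoint blocks due to \cite{rose} and simplify the construction around it. Section~\ref{sec sum} contains closing remarks. Neither proof relies on a result of \cite{kk} or on any other theorem of learning theory.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l||l|l|}
\hline
 & Proof in \cite{kk} & Section~\ref{sec nu}\\ \hline\hline
Candidates & the whole class & the first $k=\lfloor m^{1/4}\rfloor$\\ \hline
Minimized quantity & penalized empirical loss & empirical loss\\ \hline
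Tail inequality & Hoeffding & Chebyshev\\ \hline
Union bound & infinite, with weights & at most $k$ terms\\ \hline
Confidence parameter & an input, removed afterwards & not an input\\ \hline
Computability & via a bound on the minimizer & immediate\\ \hline
Sample size & $4\max\{a,b,n_h\}^5$ & $\max\{a,b,n_h\}^4$\\ \hline
\end{tabular}
\medskip
\caption{The two proofs of Theorem~\ref{thm main}. Here $1/a$ is the accuracy, $1/b$ the failure probability and $n_h$ the position in the list of the competing hypothesis $h$.}\label{table comp}
\end{table}

\section{Preliminaries}\label{sec prelims}
\noindent We work in the setting of \cite{kk}. Let $\N=\{0,1,\dots\}$ and $\N_+=\{1,2,\dots\}$. \textit{Hypotheses} are functions $h\colon\N\to\{0,1\}$, and \textit{hypothesis classes} are nonempty sets of hypotheses. A \textit{sample} of length $m\geq1$ is a tuple $S=((x_i,y_i))_{i=1}^m$ of elements of $\N\times\{0,1\}$. The \textit{loss} of $h$ under a distribution $\D$ on $\N\times\{0,1\}$ and its \textit{empirical loss} on $S$ are
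\[
L_\D(h)\coloneqq\D\big(\{(x,y)\colon h(x)\neq y\}\big),\qquad
L_S(h)\coloneqq\tfrac1m\,|\{i\colon h(x_i)\neq y_i\}|.
\]
A \textit{learner} $\A$ assigns a hypothesis to every sample. It is \textit{computable} if some algorithm turns each sample $S$ into a program for $\A(S)$, and \textit{proper} for $\HH$ if all its values lie in $\HH$.

\begin{definition}[\cite{agar}]
A hypothesis class is \textbf{RER} if it consists of the functions computed by a recursively enumerable set of programs.
\end{definition}

A nonempty recursively enumerable set is the range of a total computable function. Hence an RER class $\HH$ has a \textit{computable listing} $h_1,h_2,\dots$, possibly with repetitions, in which a program for $h_n$ can be computed from $n$. For $h\in\HH$ we let $n_h$ be the least $n$ with $h_n=h$.

\begin{definition}[{\cite[Definition 22]{kk}}]
A class $\HH$ is \textbf{properly nonuniformly CPAC learnable} if it has a computable proper learner $\A$ and a \textit{sample size function} $m^{\mathrm{NU}}_\HH\colon\N_+^2\times\HH\to\N$ such that
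\[
\Prob_{S\sim\D^m}\big[L_\D(\A(S))\leq L_\D(h)+1/a\big]\geq1-1/b
\]
for all $a,b\in\N_+$, all $h\in\HH$, all $m\geq m^{\mathrm{NU}}_\HH(a,b,h)$ and all distributions $\D$.
\end{definition}

We need one elementary estimate.

\begin{fact}[Chebyshev's inequality]\label{fact cheb}
If $Z$ is the average of $m$ independent random variables with values in $[-1,1]$, then $\Prob[|Z-\E Z|\geq t]\leq1/(mt^2)$ for every $t>0$.
\end{fact}
\begin{proof}
Each variable has variance at most $1$, so independence gives
$t^2\Prob[|Z-\E Z|\geq t]\leq\E[(Z-\E Z)^2]\leq1/m$.
\end{proof}

\section{Nonuniform Learning}\label{sec nu}
\noindent The following is \cite[Theorem 23]{kk}, together with an explicit polynomial sample size.

\begin{theorem}\label{thm main}
Let $\HH$ be an RER class with computable listing $h_1,h_2,\dots$. Then $\HH$ is properly nonuniformly CPAC learnable with sample size function
\[
m^{\mathrm{NU}}_\HH(a,b,h)=\max\{a,b,n_h\}^4.
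\]
\end{theorem}

\begin{proof}
Given a sample $S$ of length $m$, put $k\coloneqq\lfloor m^{1/4}\rfloor$ and let $\A(S)$ be the first of the \textit{candidates} $h_1,\dots,h_k$ that makes the fewest errors on $S$. This learner is proper. It is computable, since it only has to run $k$ total programs on $m$ inputs and count their errors.

Fix $a,b,h,\D$ and $m\geq\max\{a,b,n_h\}^4$. Then $k\geq\max\{a,b,n_h\}$, and in particular $h$ is a candidate. Call a candidate $g$ \textit{bad} if $L_\D(g)>L_\D(h)+1/k$. For a bad $g$ and $S\sim\D^m$, the difference $Z\coloneqq L_S(g)-L_S(h)$ is an average of $m$ independent variables in $[-1,1]$, and $\E Z=L_\D(g)-L_\D(h)>1/k$. The learner can return $g$ only if $Z\leq0$. So by Fact~\ref{fact cheb},
\[
\Prob[\A(S)=g]\leq\Prob\big[|Z-\E Z|\geq1/k\big]\leq\frac{k^2}{m}\leq\frac1{k^2}.
\]
There are at most $k$ bad candidates. Hence, with probability at least $1-1/k\geq1-1/b$, the output is not bad, and then
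\[
L_\D(\A(S))\leq L_\D(h)+1/k\leq L_\D(h)+1/a.\qedhere
\]
\end{proof}

\begin{remark}[Sample size]
It is noted in \cite{kk} that their learner needs only polynomially many examples. Their proof gives the sample size $s(\max\{a,b,n_h\})$, where, for the penalty and weights chosen there, $s(c)$ is the least $M$ with $\sqrt{c^3/M}\leq1/(2c)$. Thus $s(c)=4c^5$, and Theorem~\ref{thm main} also covers this quantitative form of their result.
\end{remark}

\section{The Effective VC-Dimension}\label{sec evc}
\noindent From now on we identify a hypothesis $h$ with the set $h^{-1}(1)$, and $\Hfin$ denotes the class of finite subsets of $\N$. Algorithms read and write finite sets as explicit lists. The \textit{trace} of $h$ on $X\subseteq\N$ is $h\cap X$. A class $\HH$ \textit{shatters} $X$ if every subset of $X$ is the trace of a member of $\HH$, and $\vc(\HH)$ is the supremum of the sizes of the finite sets shattered by $\HH$.

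\begin{definition}[\cite{rose}]
Let $d\in\N$. A \textbf{$d$-witness} for $\HH$ assigns to each $X\subseteq\N$ of size $d+1$ a set $w(X)\subseteq X$ that is not the trace on $X$ of any member of $\HH$. The \textbf{effective VC-dimension} $\evc(\HH)$ is the least $d$ admitting a computable $d$-witness, or $\infty$ if there is none.
\end{definition}

In \cite{rose,kk}, witnesses map tuples to label vectors. This is equivalent, because a tuple of distinct points can be sorted, and on a tuple with a repeated point one can give two copies of that point different labels. We now prove \cite[Theorem 27]{kk}.

\begin{theorem}\label{thm evc}
Whenever $1\leq k\leq\ell\leq\infty$, some RER class $\HH\subseteq\Hfin$ has $\vc(\HH)=k$ and $\evc(\HH)=\ell$.
\end{theorem}

\begin{proof}
Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable maps from finite sets to finite sets. For all $e,r\in\N$ with $1\leq r\leq\ell$ put
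\[
B_{e,r}\coloneqq\{2^e3^r5^i\colon1\leq i\leq r\},\qquad
D_{e,r}\coloneqq\varphi_e(B_{e,r})\cap B_{e,r},
\]
where the \textit{diagonal set} $D_{e,r}$ is defined only if $\varphi_e(B_{e,r})$ halts. The blocks $B_{e,r}$ are pairwise disjoint, so distinct diagonal sets are disjoint. Let $\HH$ consist of all diagonal sets and all finite sets with fewer than $k$ elements. Running the computations $\varphi_e(B_{e,r})$ in parallel lists the diagonal sets, so $\HH$ is an RER subclass of $\Hfin$.

\smallskip
\noindent\textbf{I.~The effective VC-dimension is $\ell$.}
If $\varphi_e$ computed an $(r-1)$-witness with $r\leq\ell$, its value on $B_{e,r}$ would be $D_{e,r}$. But this set belongs to $\HH$ and is its own trace on $B_{e,r}$. Hence $\evc(\HH)\geq\ell$. If $\ell$ is finite, then no member of $\HH$ has more than $\ell$ elements, so $w(X)\coloneqq X$ is a computable $\ell$-witness.

\smallskip
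\noindent\textbf{II.~The VC-dimension is $k$.}
If $k=\infty$, then $\HH=\Hfin$ shatters every finite set. Let $k$ be finite, and choose $e$ such that $\varphi_e$ is the identity. Then $B_{e,k}=D_{e,k}$ lies in $\HH$, as do all its proper subsets. So $\HH$ shatters a set of size $k$. Suppose that $\HH$ shatters a set $X$ of size $k+1$, and pick members with traces $X$ and $X\setminus\{\min X\}$. Both have at least $k$ elements, so both are diagonal sets. They are distinct and share at least $k\geq1$ points, a contradiction.
\end{proof}

The construction in \cite[Appendix B]{kk} first produces a class of VC-dimension one and then raises both dimensions by a direct sum, which calls for an additivity lemma and a splitting of witnesses. Above, the union with the sets of size less than $k$ replaces these steps. Following \cite[Section 7]{rose}, that construction also records running times in the hypotheses, which makes the class a decidable subset of $\Hfin$. The theorem does not ask for this, but the same device can be added to our class.

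\begin{remark}[Decidability]
Replace each $D_{e,r}$ by the \textit{marked set} $D_{e,r}\cup\{2^e3^r7^s\}$, where $s$ is the running time of $\varphi_e(B_{e,r})$. To decide whether a finite set is a marked set, look for an element $2^e3^r7^s$ with $1\leq r\leq\ell$, run $\varphi_e(B_{e,r})$ for $s$ steps, and compare. So the new class is decidable.

The marked sets are pairwise disjoint, and the traces on the blocks have not changed. Thus the VC-dimension is still $k$, and the effective VC-dimension is still at least $\ell$. For finite $\ell$, a computable $\ell$-witness is obtained as follows. Let $|X|=\ell+1$. If $X$ is not in the class, return $X$; it is not a trace, since all members have at most $\ell+1$ elements. Otherwise $X$ is a marked set, and we return $X\setminus\{\min X\}$. A member with this trace would have at least $\ell\geq k$ elements, so it would be a second marked set meeting $X$, which is impossible.
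\end{remark}

\section{Summary and Open Questions}\label{sec sum}
\noindent We have reproved two theorems of \cite{kk} from the definitions. For nonuniform learning, one integer $k$ fixes the number of candidates, the accuracy $1/k$ and the failure probability $1/k$. For the two dimensions, the small sets control the classical VC-dimension, while the block sizes control the effective one.

Theorem~\ref{thm main} turns an effective list of hypotheses into a computable learner. Our arguments do not address the following problem in the opposite direction, which is due to Kattermann and Krapp.

\begin{question}[{\cite[Question 31]{kk}}]
Suppose that $\HH$ is CPAC learnable in the realizable setting. Must there be an RER class of finite VC-dimension that realizes every sample realized by $\HH$?
\end{question}

\end{document}
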